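\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\bp}{{\bf p}}

\begin{document}
\title{Tight Bounds for the Number of Tests\\ in Adaptive Group Testing\\
with Unequal Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for Adaptive Group Testing}
\institute{}
\maketitle

\begin{abstract}
We consider $n$ items, where item $i$ is defective with probability $p_i$,
independently of the others. Let $m(\bp)$ be the smallest expected number of
group tests with which an adaptive algorithm can classify all the items. Apart
from the case in which individual testing is optimal, the leading constant of
$m(\bp)$ has not been known when the $p_i$ are constants. We prove that if every
$p_i\ge 1-1/\sqrt2$, then
$$m(\bp)=\max_{0\le\lambda\le1}\ \sum_{i=1}^n
\min\{1,\ p_i+\lambda,\ 1+p_i-\lambda(1-p_i)\}+O(\sqrt n).$$
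The lower bound holds for all algorithms, nested or not, and has no error term.
The upper bound uses only tests of one or two items. When all the $p_i$ are
equal to $p$, the formula holds for $p\ge0.2624$ and fails for $p=1/4$.
\end{abstract}

\section{Introduction}
In \emph{group testing}, an unknown subset $I$ of the items
$[n]=\{1,\ldots,n\}$ is \emph{defective}. A \emph{test} is a set
$X\subseteq[n]$. Its answer is \emph{positive} if $X$ meets $I$ and
\emph{negative} if it does not. Items outside $I$ are called \emph{good}. The
goal is to determine $I$ with few tests. An \emph{adaptive} algorithm may choose
each test after seeing the earlier answers. See~\cite{AJS19,DH00} for surveys.

The order of magnitude of the number of tests is usually easy to find when the
input or the algorithm is random, and the real question is the leading constant.
Bshouty, Haddad and Haddad-Zaknoon~\cite{BHH19} studied this constant for four
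families of random non-adaptive designs. The optimum over all non-adaptive
designs has since been determined~\cite{BSP22,CGHL21}. For adaptive algorithms
and $|I|=o(n)$, the information-theoretic bound is tight~\cite{H72}. For
non-adaptive algorithms and $|I|=\Theta(n)$, individual testing is
optimal~\cite{A19a}.

What remains is the setting in which Dorfman~\cite{D43} introduced the subject:
the algorithm is adaptive and a constant fraction of the items is defective. Two
models are standard.
\begin{enumerate}
\item The \emph{binomial model}~\cite{D43,SG59}. The items are defective
independently, with the same probability $p$.
\item The \emph{generalized model}~\cite{S60}. The items are defective
independently, with known probabilities $\bp=(p_1,\ldots,p_n)\in(0,1)^n$.
\end{enumerate}
We write $q=1-p$ and $q_i=1-p_i$. Let $m(\bp)$ be the minimum expected number of
tests of an adaptive algorithm that always finds $I$. In the binomial model we
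denote it by $m(n,p)$.

\subsection{Old and New Results}
Ungar~\cite{U60} proved in 1960 that $m(n,p)=n$ for $p\ge(3-\sqrt5)/2\approx
0.382$. Kurtz and Sidi~\cite{KS88} and Yao and Hwang~\cite{YH88} gave conditions
for individual testing in the generalized model. Below Ungar's cutoff, the
optimal algorithm is unknown even in the binomial model~\cite{M18}. The standard
lower bound is the entropy of $I$, and in the binomial model known algorithms
come within $5\%$ of it for $p\le1/2$~\cite{A19b}.

The exact results in the literature concern \emph{nested} algorithms. Once such
an algorithm has a positive set, it tests only subsets of that set until it
finds a defective item. Yao and Hwang~\cite{YH90} showed that a simple algorithm
that tests pairs is the best nested algorithm for all $n$ exactly when
$1-1/\sqrt2\le p\le(3-\sqrt5)/2$. Zaman and Pippenger~\cite{ZP16} analyzed the
best nested algorithm as $n\to\infty$. Malinovsky~\cite{M18} extended the
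pairwise algorithm to unequal $p_i$ in the interval of Yao and Hwang, and made
two conjectures. The first, on nested algorithms that keep the items in sorted
order, was proved by Malinovsky and Skorniakov~\cite{MS25}. The second says that
the algorithm, with the best initial order, is an optimal nested algorithm.

In this paper we give lower bounds that hold for all algorithms. Define
\begin{equation}\label{defL}
L(\bp)=\max_{0\le\lambda\le1}\ \sum_{i=1}^n
\min\{1,\ p_i+\lambda,\ 1+p_i-\lambda q_i\}.
\end{equation}
For the generalized model with all $p_i\ge1-1/\sqrt2\approx0.293$, we prove
(Theorem~\ref{ThG})
$$L(\bp)\le m(\bp)\le L(\bp)+\sqrt n/4+1.$$
The three terms in (\ref{defL}) correspond to three roles. Items of low risk are
paired with items of medium risk, and items of high risk are tested alone. The
same leading term holds for randomized algorithms with vanishing error
probability (Corollary~\ref{CorErr}). Ungar's theorem follows by taking
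$\lambda=(\sqrt5-1)/2$.

The optimal pairs have to be chosen adaptively. We show that Malinovsky's
algorithm can lose $\Omega(n)$ tests for every initial order
(Proposition~\ref{PrOrder}). This disproves his second conjecture when it is
read as a comparison with all nested algorithms.

For the binomial model we prove (Theorem~\ref{ThB})
$$m(n,p)=\frac{2-q^2}{1+q}\,n+O(1)\qquad\mbox{for }\
0.2624\le p\le\frac{3-\sqrt5}{2}.$$
This range cannot be extended by much, because at $p=1/4$ a non-nested algorithm
saves a further $\Omega(n)$ tests. We do not locate the transition between these
two values, and we do not determine the constant for smaller $p$.
Table~\ref{TBL} gives some examples.

\begin{table}\centering
\begin{tabular}{|l||c|c|}\hline
Population & Entropy bound & Optimum\\ \hline\hline
all $p_i=0.27$ & 0.841 & 0.848\\ \hline
all $p_i=0.3$ & 0.881 & 0.888\\ \hline
all $p_i=1/3$ & 0.918 & 0.933\\ \hline
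$p_i=0.3$ and $0.38$ in ratio $10:7$ & 0.913 & 0.921\\ \hline
$p_i=0.3$ and $0.5$ in ratio $1:1$ & 0.941 & 0.944\\ \hline
\end{tabular}
\caption{Expected number of tests per item as $n\to\infty$.}\label{TBL}
\end{table}

The lower bounds do not use entropy. As in Ungar's work, the point is to limit
how often a defective item can be deduced without being tested. We do this with
a potential that is summed over the sets that are \emph{not} consistent with the
answers.

\section{The Lower Bound Technique}\label{SecT}
In this section we prove the inequality that is used for both models.

Let $x_i=p_i/q_i$, and let $0<\xi<1$ satisfy $x_i\ge\xi$ for all $i$. The
parameters of the bound are numbers $u_1,\ldots,u_n\in[0,1]$ and
$\Delta,D\in[0,\xi^2]$. Put $\eta_i=1-u_i$. For a set $Y$ of items, let
$$w(Y)=\prod_{i\in Y}x_i,\quad \pi(Y)=\prod_{i\in Y}(1+x_i),\quad
x(Y)=\sum_{i\in Y}x_i,\quad u(Y)=\sum_{i\in Y}u_i.$$
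Thus $\Pr[I=Y]=w(Y)/\pi([n])$. Define $C(\emptyset)=0$, $C(\{b\})=x_b$ and
\begin{align*}
C(\{a,b\})&=\min\{\max(x_a,x_b),\ (1+x_a)(1+x_b)-u_a-u_b\},\\
C(e)&=\max_{f\subset e,\ |f|=2}C(f)-\Delta\qquad\mbox{for }|e|\ge3.
\end{align*}
Finally, let $\rho(a,b)=\max\{0,\ x_b-C(\{a,b\})\}$. We prove:

\begin{lemma}\label{Main}
Suppose that the following hold for all distinct items $a,b,b'$.
\begin{enumerate}
\item[{\rm(A1)}] $(1+x_b)u_a+u_b\le(1+x_a)(1+x_b)$.
\item[{\rm(A2)}] $\rho(a,b)\le\xi^2$ and $\Delta\le2\xi\eta_a$.
\item[{\rm(A3)}] $0\le C(X)\le\pi(X)-u(X)$ whenever $|X|\ge3$.
\item[{\rm(A4)}] One of the following two alternatives holds throughout:\\
{\rm(i)} $\Delta=0$, $D=\xi^2$ and $\rho(a,b)\rho(a,b')\le\xi^2\eta_a$;\\
{\rm(ii)} $x_a=\xi$, $D=\xi^2/2$, $\eta_a\le1/4$ and
$\Delta^2\le\frac23\xi^2\eta_a$.
\end{enumerate}
Then $m(\bp)\ge\sum_i(p_i+q_iu_i)$.
\end{lemma}

We assume (A1)--(A4) for the rest of the section. By (A1) we have
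$C(\{a,b\})\ge x_bu_a$. Hence, for every non-empty set $e$,
\begin{equation}\label{basic}
0\le C(e)\le\max_{i\in e}x_i,\qquad\mbox{and}\qquad \rho(a,b)\le x_b\eta_a.
\end{equation}

\subsection{The Potential}
Let $M$ be a non-empty family of sets. Its \emph{core} $K(M)$ is the
intersection of its members. We call $M$ \emph{simple} if $K(M)\in M$. A
\emph{triangle} of $M$ is a set of three items that is disjoint from $K(M)$ and
has at least two items in every member of $M$. A simple family has no triangle.
Let $\tau(M)$ be $0$, $D$ or $\xi^2$ when $M$ has no triangle, exactly one, or at
least two, respectively. Define
$$c(M)=\begin{cases}C(K(M))&\mbox{if $M$ is simple,}\\
x(K(M))+\tau(M)&\mbox{otherwise,}\end{cases}$$
and let $c$ be $0$ on the empty family. By (\ref{basic}), every non-empty $M$
satisfies
\begin{equation}\label{cup}
0\le c(M)\le x(K(M))+\tau(M).
\end{equation}
We write $M+X=M\cup\{X\}$ and $M-X=\{e\setminus X: e\in M\}$. A set \emph{hits}
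$M$ if it meets every member of $M$.

The \emph{state} of an algorithm is a pair $(U,H)$. Here $U$ is the set of items
that have not been in a negative test, and $H$ consists of the intersections of
the positive tests with $U$. The sets that are consistent with the answers are
the subsets of $U$ that hit $H$. For $R\subseteq U$, let $M(R)$ be the family of
the members of $H$ that are disjoint from $R$. Define
$$Z=\sum_{R\subseteq U,\ M(R)=\emptyset}w(R)\qquad\mbox{and}\qquad
\Psi=\sum_{R\subseteq U}w(R)\,c(M(R)).$$

Consider a state with $Z>0$, so that $\emptyset\notin H$. We may assume that the
next test $X$ is a non-empty subset of $U$. A positive answer leads to the state
$(U,H+X)$ and a negative answer to $(U\setminus X,H-X)$. We mark the quantities
of these two states by $+$ and $-$. A set $R$ that meets $X$ contributes equally
to $\Psi$ and to $\Psi_+$. Therefore,
\begin{equation}\label{step}
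\Psi_++\Psi_-+u(X)Z_--\Psi-Z=\sum_{R\subseteq U\setminus X}w(R)E(R),
\end{equation}
where, for $M=M(R)$,
$$E(R)=c(M+X)+c(M-X)-c(M)+u(X)\cdot{\bf 1}[M=\emptyset]
-\sum_{Y\subseteq X,\ Y\ {\rm hits}\ M}w(Y).$$
We show that (\ref{step}) is at most $0$, in Lemma~\ref{Pools} for $|X|\ge2$ and
in Lemma~\ref{Singles} for $|X|=1$. We first record the effect of deleting
items.

\begin{lemma}\label{Del}
{\rm(a)} Let $M$ be non-empty and not simple. Every triangle of $M-X$ is a
triangle of $M$ and is disjoint from $X$. Moreover,
$$c(M)-c(M-X)\ge x(K(M)\cap X)+\tau(M)-\tau(M-X)\ge0.$$
{\rm(b)} We have $C(e\setminus X)-C(e)\le\xi^2$ if $|e\cap X|=1$, and
$C(e\setminus X)-C(e)\le2\xi^2$ if $|e\cap X|\ge2$.
\end{lemma}
\begin{proof}
(a) The core of $M-X$ is $K(M)\setminus X$. If a triangle of $M-X$ had an item
in $X$, its other two items would be in that core. So it is disjoint from $X$
and from $K(M)$, and is a triangle of $M$. The inequality follows by applying
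(\ref{cup}) to $M-X$.

(b) The difference is at most $0$ if $e\setminus X$ is empty or has at least
three items. It is at most $\Delta$ if $e\setminus X$ has two items. Suppose
that $e\setminus X=\{b\}$, and let $a\in e\cap X$. Then the difference is at most
$\rho(a,b)$ if $e=\{a,b\}$, and at most $\rho(a,b)+\Delta$ otherwise. Now use
(A2).\qed
\end{proof}

\subsection{Tests of Two or More Items}
\begin{lemma}\label{Pools}
If $|X|\ge2$, then $E(R)\le0$ for every $R\subseteq U\setminus X$.
\end{lemma}
\begin{proof}
Let $M=M(R)$, and let $\Sigma$ be the sum over $Y$ in the definition of $E(R)$.
There are three cases.

Case I. $M$ is empty. Then $E(R)=C(X)+u(X)-\pi(X)$. This is at most $0$ by the
definition of $C$ if $|X|=2$, and by (A3) otherwise.

Case II. $M$ is non-empty and not simple. By Lemma~\ref{Del}(a), it is enough to
show that $c(M+X)\le\Sigma$. The singletons in $K(M)\cap X=K(M+X)$ contribute
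$x(K(M+X))$ to $\Sigma$. If $M+X$ has a triangle, then two of its items are in
$X$. These two items hit $M$, so they contribute at least $\xi^2$ more. The
claim follows from (\ref{cup}).

Case III. $M$ is simple, with core $e$. Let $J=e\cap X$, which is the core of
$M+X$. A set of three items with two in $e$ and two in $X$ meets $J$, so $M+X$
has no triangle and $c(M+X)\le x(J)$. Also, $c(M-X)=C(e\setminus X)$, and
$Y\subseteq X$ hits $M$ exactly when it meets $J$. If $J=\emptyset$, then
$E(R)=0$. Otherwise we apply Lemma~\ref{Del}(b) together with one of the
following bounds.
\begin{itemize}
\item If $|J|=1$, then some pair in $X$ meets $J$, so $\Sigma\ge x(J)+\xi^2$.
\item If $|J|\ge2$ and $|X|\ge3$, then at least three pairs in $X$ meet $J$, so
$\Sigma\ge x(J)+3\xi^2$.
\item If $|J|=|X|=2$, then $\Sigma\ge x(J)+\xi^2$. In addition, $M+X$ is simple
with core $X$, so (\ref{basic}) gives $c(M+X)\le x(J)-\xi\le x(J)-\xi^2$.
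\end{itemize}
In each case, $E(R)\le0$.\qed
\end{proof}

\subsection{Tests of One Item}
For a test of one item, some of the terms in (\ref{step}) can be positive. We
pay for them with other terms.

\begin{lemma}\label{Singles}
If $X=\{a\}$, then $\sum_{R\subseteq U\setminus X}w(R)E(R)\le0$.
\end{lemma}
\begin{proof}
If $M=M(R)$ is empty, then $E(R)=-\eta_a$. Otherwise, both $c(M+X)$ and the sum
over $Y$ equal $x_a$ if $a\in K(M)$, and both equal $0$ if not. Hence
\begin{equation}\label{Eone}
E(R)=c(M-X)-c(M)\qquad\mbox{for }M\ne\emptyset.
\end{equation}
Call $R$ \emph{bad} if $E(R)>0$. By Lemma~\ref{Del}(a), the family of a bad set
is simple. If $e$ is its core, then $E(R)=C(e\setminus X)-C(e)$. So either
$e=\{a,b\}$ and $E(R)=\rho(a,b)$, or $e$ consists of $a$ and two other items and
$E(R)\le\Delta$.

\smallskip\noindent
\emph{Step 1: moving the excess to consistent sets.} Let $R$ be bad, with core
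$e$. For each $b\in e\setminus X$, the set $S=R\cup\{b\}$ hits $H$ and does not
contain $a$. We say that $b$ is \emph{marked} in $S$, and put
$$\varepsilon(S,b)=\frac{E(R)}{x(e\setminus X)}.$$
Then $w(R)E(R)=\sum_{b\in e\setminus X}w(R\cup\{b\})\,\varepsilon(R\cup\{b\},b)$.
By (\ref{basic}) and (A2), we have $\varepsilon(S,b)\le\eta_a$. In particular,
there is no bad set if $\eta_a=0$, so we assume that $\eta_a>0$.

Each $S$ has its own term $-w(S)\eta_a$. By Lemma~\ref{Bonf}, with the sums
taken over the items marked in $S$,
$$\sum_b\varepsilon(S,b)-\eta_a\le
\sum_{\{b,b'\}}\frac{\varepsilon(S,b)\,\varepsilon(S,b')}{\eta_a}.$$
We assign the term of the pair $\{b,b'\}$ to the set $Q=S\setminus\{b,b'\}$.
Relative to $w(Q)$, the \emph{charge} of this pair is
$$x_bx_{b'}\,\varepsilon(S,b)\,\varepsilon(S,b')/\eta_a.$$
It remains to show that every $Q$ that receives a charge has $M(Q)\ne\emptyset$
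and total charge at most $-E(Q)$.

\smallskip\noindent
\emph{Step 2: the structure of a charged set.} Fix such a $Q$, and let $M=M(Q)$.
Let $\{b,b'\}$ be a pair charged to $Q$, and let $S=Q\cup\{b,b'\}$. Let $e$ and
$e'$ be the cores of $M(S\setminus\{b\})$ and $M(S\setminus\{b'\})$. Both are
members of $M$ of size at most three, and
$$a,b\in e,\qquad b'\notin e,\qquad a,b'\in e',\qquad b\notin e'.$$
Every member of $M$ contains $b$ or $b'$. A member that contains only $b$
includes $e$, and a member that contains only $b'$ includes $e'$. So every
member has at least two items in $\{a,b,b'\}$. Neither $b$ nor $b'$ is in
$K(M)$, and therefore $M$ is not simple. By (\ref{Eone}) and
Lemma~\ref{Del}(a), we have two possibilities.
\begin{itemize}
\item If $a\in K(M)$, then $-E(Q)\ge x_a\ge\xi^2$.
\item If $a\notin K(M)$, then $-E(Q)\ge\tau(M)-\tau(M-X)$. Every charged pair,
together with $a$, is a triangle of $M$ that is not a triangle of $M-X$.
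\end{itemize}
Let $G=\{f\setminus X: f\in M,\ a\in f,\ |f|\le3\}$. Every charged pair is a
minimal hitting set of $G$.

\smallskip\noindent
\emph{Step 3: bounding the charges.} Suppose that (A4)(i) holds. Since
$\Delta=0$, we have $e=\{a,b\}$ and $e'=\{a,b'\}$. Thus $\{b\},\{b'\}\in G$, so
$\{b,b'\}$ is the only charged pair and $M-X$ has no triangle. The charge is
$\rho(a,b)\rho(a,b')/\eta_a\le\xi^2$. Since $D=\xi^2$, both possibilities give
$-E(Q)\ge\xi^2$.

Suppose that (A4)(ii) holds. Each charge is at most $\xi^2\eta_a\le\xi^2/4$. By
Lemma~\ref{Four}, there are at most four charged pairs, so the total is at most
$\xi^2$. This settles the case $a\in K(M)$. Now let $a\notin K(M)$.

If $M-X$ has no triangle, then $-E(Q)\ge\xi^2/2$ when there is one charged pair,
and $-E(Q)\ge\xi^2$ when there are more. This is enough.

If $M-X$ has a triangle $W$, then every member of $G$ is a pair in $W$. Since
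$G$ has two distinct members, $W$ is the only triangle of $M-X$. The family $M$
has at least two triangles, so $-E(Q)\ge\xi^2/2$. The charged pairs lie in $W$,
so there are at most three of them. For each of them $|e|=|e'|=3$, so its charge
is at most $\Delta^2/(4\eta_a)\le\xi^2/6$. The total is at most $\xi^2/2$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{Main}]
It is enough to consider deterministic algorithms. By (\ref{step}) and
Lemmas~\ref{Pools} and~\ref{Singles}, every inner node of the decision tree
satisfies
$$\Psi_++\Psi_-+u(X)Z_-\le\Psi+Z.$$
We have $\Psi=0$ at the root and $\Psi\ge0$ everywhere. Consider the leaf of a
set $S$. Since $U$ is consistent with the answers, $U=S$. Since no proper subset
is consistent, $\{b\}\in H$ for every $b\in S$. The sets $R=S\setminus\{b\}$ then
give $\Psi\ge|S|w(S)$.

Let $T(S)$ be the number of tests when $I=S$. The sum of $Z$ over the inner
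nodes is $\sum_Sw(S)T(S)$. Every good item leaves $U$ exactly once, so the sum
of $u(X)Z_-$ is $\sum_Sw(S)u([n]\setminus S)$. Adding the inequalities gives
$$\sum_Sw(S)\bigl(|S|+u([n]\setminus S)\bigr)\le\sum_Sw(S)T(S).$$
We divide by $\pi([n])$, and the lemma follows.\qed
\end{proof}

\section{The Generalized Model}
In this section, item $i$ is defective with probability $p_i$. We prove:

\begin{theorem}\label{ThG}
If $p_i\ge1-1/\sqrt2$ for all $i$, then
$$L(\bp)\le m(\bp)\le L(\bp)+\sqrt n/4+1.$$
\end{theorem}

The upper bound is Lemma~\ref{UG} and the lower bound is Lemma~\ref{LG}.

The algorithm is made of the following step, which comes from the nested
algorithms of~\cite{SG59,YH90}. A \emph{round} with \emph{lead} $a$ and
\emph{partner} $b$ tests $\{a,b\}$, and then tests $\{a\}$ if the answer was
positive. The round always classifies $a$. If $a$ is good, it also classifies
$b$. If $a$ is defective, it reveals nothing about $b$.

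\begin{lemma}\label{UG}
For every $\bp$, there is a nested algorithm whose expected number of tests is
at most $L(\bp)+\sqrt n/4+1$.
\end{lemma}
\begin{proof}
The sum in (\ref{defL}) is concave in $\lambda$. It increases for $\lambda\le0$
and does not increase for $\lambda\ge1$. So a maximizer $\lambda\in[0,1]$ is also
a maximizer over all the reals.

Give every item a role that attains its minimum at this $\lambda$. The term
$1+p_i-\lambda q_i$ makes it a lead, the term $p_i+\lambda$ makes it a partner,
and the term $1$ means that it is tested alone. Let $A$, $B$ and $F$ be the three
sets, and let $\sigma=|B|-\sum_{a\in A}q_a$. One way of breaking the ties makes
$\sigma$ the left derivative of the sum, which is at least $0$. Another makes it
the right derivative, which is at most $0$. Changing one role changes $\sigma$
by at most $2$, so we can break the ties to get $|\sigma|\le1$. We have
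\begin{equation}\label{Lrole}
L(\bp)=|A|+|F|+\sum_{i\in A\cup B}p_i+\lambda\sigma.
\end{equation}

The algorithm runs rounds with the first unclassified item of $A$ as the lead
and the first unclassified item of $B$ as the partner. When $A$ or $B$ is
exhausted, it tests all the remaining items individually.

A round has a second test only if its lead is defective, or if it classifies its
partner as defective. Let $g$ be the number of good items in $A$. Then
$\max(0,|B|-g)$ partners remain at the end. So the number of tests satisfies
\begin{equation}\label{Tbound}
T\le|A|+|F|+|I\cap(A\cup B)|+\max(0,\sigma)+\max(0,\E[g]-g).
\end{equation}
The last term has expectation $\frac12\E|g-\E[g]|\le\sqrt n/4$. Since
$\max(0,\sigma)-\lambda\sigma\le1$, the lemma follows from (\ref{Lrole}).\qed
\end{proof}

\begin{lemma}\label{LG}
If $p_i\ge1-1/\sqrt2$ for all $i$, then $m(\bp)\ge L(\bp)$.
\end{lemma}
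\begin{proof}
Fix $\lambda\in[0,1]$. We apply Lemma~\ref{Main} with $\xi=\sqrt2-1$,
$\Delta=0$, $D=\xi^2$ and
$$u_i=\min\{1,\ \lambda(1+x_i),\ 1+x_i-\lambda\}.$$
Since $q_i(1+x_i)=1$, the number $p_i+q_iu_i$ is the $i$th term in (\ref{defL}).
So we only have to check the conditions.

(A1) follows from $u_a\le1+x_a-\lambda$ and $u_b\le\lambda(1+x_b)$.

For (A2), suppose that $\rho=\rho(a,b)>0$. Then
$$\rho=u_a+u_b-1-x_a(1+x_b)\le1-\eta_a-\xi(1+x_b).$$
We multiply this by $x_b$ and add the inequality $\rho\le x_b\eta_a$, which
follows from (A1). This gives
\begin{equation}\label{rho}
\rho\le x_b\Bigl(\frac1{1+x_b}-\xi\Bigr)
=1+\xi-\frac1{1+x_b}-\xi(1+x_b)\le(1-\sqrt\xi)^2<0.13<\xi^2.
\end{equation}

For (A4)(i), assume that $x_{b'}\le x_b$ and $\rho(a,b)>0$. Since
$\rho(a,b')\le x_b\eta_a$, it is enough to show that $x_b\,\rho(a,b)\le\xi^2$.
For $x_b\le1$ this follows from (\ref{rho}). For $x_b>1$, the first bound in
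(\ref{rho}) forces $x_b<\sqrt2$, and then
$x_b\,\rho(a,b)\le2(\frac12-\xi)=\xi^2$.

For (A3), note that every item satisfies
$$u_i\le\frac{\lambda(1+x_i)+(1+x_i)(1+x_i-\lambda)}{2+x_i}
=x_i+\frac1{2+x_i}\le2x_i.$$
Let $f\subset X$ be a pair with $C(X)=C(f)$. Then $C(X)\ge0$ by (A1). Since
$\pi(f)\ge2$,
$$C(X)+u(X)\le\pi(f)+2x(X\setminus f)
\le\pi(f)\bigl(1+x(X\setminus f)\bigr)\le\pi(X).\qquad\qed$$
\end{proof}

We now allow errors. Let $m_\delta(\bp)$ be the smallest worst-case number of
tests of a randomized adaptive algorithm that finds $I$ with probability at
least $1-\delta$.

\begin{corollary}\label{CorErr}
If $1-1/\sqrt2\le p_i\le1-1/n$ for all $i$, then
$$L(\bp)-2\delta n-1\le m_\delta(\bp)\le L(\bp)+\sqrt{2n\ln(2/\delta)}+1.$$
\end{corollary}
\begin{proof}
For the upper bound, apply Hoeffding's inequality to $|I\cap(A\cup B)|$ and to
$g$ in (\ref{Tbound}), and stop the algorithm when it reaches the stated number
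of tests.

For the lower bound, fix the coins of an algorithm so that its error probability
is at most $\delta$. We extend it to an algorithm without error. Let $S$ be its
output, and test $[n]\setminus S$. If the answer is positive, test all the items
individually. Otherwise, test each $i\in S$ individually, unless some positive
test meets $S$ only in $i$.

The runs with $S\ne I$ add at most $\delta n$ individual tests in expectation. If
$S=I$ and $i$ is tested, then the set $S\setminus\{i\}$ gives the original
algorithm the same answers as $S$. The original algorithm errs on this set,
whose probability is at least $\Pr[I=S]/n$. Different pairs $(S,i)$ give
different sets. So the runs with $S=I$ also add at most $\delta n$ individual
tests in expectation. Now apply Lemma~\ref{LG}.\qed
\end{proof}

The algorithm of~\cite{M18} takes the items in a fixed order. It runs a round on
the first two unclassified items, with the one of lower risk as the lead. A last
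remaining item is tested alone.

\begin{proposition}\label{PrOrder}
Take $10N$ items with $p_i=0.3$ and $7N$ items with $p_i=0.38$. For every order,
the algorithm of~{\rm\cite{M18}} makes $L(\bp)+\Omega(N)$ tests in expectation.
Hence, for large $N$, it is worse than the nested algorithm of Lemma~\ref{UG}.
\end{proposition}
\begin{proof}
At $\lambda=0.6$, the minimum $\ell_i$ in (\ref{defL}) is $0.88$ for the first
type, attained as a lead, and $0.98$ for the second type, attained as a partner.
The derivative in $\lambda$ is $7N-0.7\cdot10N=0$, so $L(\bp)=\sum_i\ell_i$.

Credit the algorithm with $\ell_i$ when it classifies item $i$. In a round with
lead $a$ and partner $b$, the expected number of tests minus the expected credit
is
$$2-q_aq_b-\ell_a-q_a\ell_b
=(1+p_a-\lambda q_a-\ell_a)+q_a(p_b+\lambda-\ell_b)\ge0.$$
It equals $0.014$ when both items are of the first type. An individual test also
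costs at least its credit.

At least $3N-1$ pairs of adjacent positions $(j,j+1)$ hold two items of the first
type. Let $f_j$ be the probability that at some time the classified items are
exactly the first $j-1$ and item $j$ has not been in a test. In that event the
pair $(j,j+1)$ is tested next. For $j\ge2$, the event occurs exactly when it does
not occur for $j-1$ and the lead is good in the first round that contains item
$j-1$. Hence $0.62(1-f_{j-1})\le f_j\le0.7$, and so $f_j\ge0.18$ for $j\ge3$.
The expected number of tests is therefore at least
$L(\bp)+0.014\cdot0.18\cdot(3N-3)$.\qed
\end{proof}

\section{The Binomial Model}
In this section, all the items have the same probability $p$. Let
$x_0=0.3556\ldots$ be the positive root of $x^2(x+2)(x+3)=1$. Let
$p_0=x_0/(1+x_0)=0.2623\ldots$ and $r(p)=(2-q^2)/(1+q)$. We prove:

\begin{theorem}\label{ThB}
For $p_0\le p\le(3-\sqrt5)/2$ and every $n$,
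$$r(p)\,n\le m(n,p)\le r(p)\,n+1.$$
On the other hand, $m(n,1/4)\le r(1/4)\,n-\Omega(n)$.
\end{theorem}

The upper bound in the first statement is the cost of the pairwise algorithm
of~\cite{YH90}, which runs rounds until at most one item is left. Its expected
number of tests satisfies $t_0=0$, $t_1=1$ and $t_n=2-q^2+qt_{n-2}+pt_{n-1}$.
The sequence $r(p)n+1$ satisfies the same recurrence, so $t_n\le r(p)n+1$. The
lower bound is Lemma~\ref{LB}, and the second statement is Lemma~\ref{Quarter}.

\begin{lemma}\label{LB}
For $p_0\le p\le(3-\sqrt5)/2$, we have $m(n,p)\ge r(p)\,n$.
\end{lemma}
\begin{proof}
At $\lambda=1/(1+q)$, the last two terms in (\ref{defL}) both equal $r(p)$, and
$r(p)\le1$. So for $p\ge1-1/\sqrt2$ the claim follows from Lemma~\ref{LG}.

Now let $x=p/q\in[x_0,\sqrt2-1]$. We apply Lemma~\ref{Main} with $\xi=x$,
$D=x^2/2$ and
$$u_i=u=\frac{(1+x)^2}{2+x}=x+\frac1{2+x},\qquad \Delta=u-x(1+x)^2.$$
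Then $p+qu=r(p)$, and $\eta=1-u$ is in $(0,1/4)$. We have $\Delta\ge0$ because
$x\le\sqrt2-1$. The inequality $\Delta\le x^2$ is equivalent to
$x^2(x+2)(x+3)\ge1$, so it holds as well. The function
$$\Delta-0.6\eta=1.6u-0.6-x(1+x)^2$$
is negative at $x=0.355$. It decreases from there on, since $u$ has derivative
less than $1$ and $x(1+x)^2$ has derivative more than $2$. Hence
$\Delta\le0.6\eta\le2x\eta$ and $\Delta^2\le0.6x^2\eta$. This gives (A4)(ii) and
the second part of (A2).

(A1) holds with equality. Every pair has $C=xu$, so $\rho=x\eta\le x^2$, which
completes (A2). For $|X|\ge3$, we have $C(X)=xu-\Delta\ge xu-x^2\ge0$. By the
choice of $\Delta$,
$$C(X)+3u=(1+x)^2+x(1+x)^2=(1+x)^3.$$
Each further item adds $u\le x^2+x(1+x)^2\le x(1+x)^3$ to $u(X)$, and adds at
least $x(1+x)^3$ to $\pi(X)$. This proves (A3).\qed
\end{proof}

\begin{lemma}\label{Quarter}
We have $m(n,1/4)\le r(1/4)\,n-\Omega(n)$.
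\end{lemma}
\begin{proof}
The algorithm is given in Table~\ref{ALG}. Its state is the list of positive
tests that contain no known defective item, after the known good items are
deleted. An item is \emph{new} if it is unclassified and appears in no listed
test. Given the answers, the new items are independent of each other and of the
rest, and each is defective with probability $1/4$. In the table, $f$ is a new
item, and so are $a,b,c$ in state $0$. The items are renamed after each step.
When fewer than six items are unclassified, they are tested individually.

\begin{table}\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|l|c||c|c|c||c|}\hline
State & Positive tests & Next test & $\Pr[\mbox{negative}]$ & If negative &
If positive & $v$\\ \hline\hline
0 & none & $abc$ & $27/64$ & $(3u-1,\ 0)$ & $(-1,\ 1)$ & $0$\\ \hline
1 & $abc$ & $af$ & $63/148$ & $(2u-1,\ 2)$ & $(-1,\ 3)$ & $18/259$\\ \hline
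2 & $ab$ & $a$ & $3/7$ & $(u,\ 0)$ & $(0,\ 0)$ & $16/49$\\ \hline
3 & $abc,\ ad$ & $bf$ & $171/340$ & $(2u-1,\ 4)$ & $(-1,\ 5)$ & $292/595$\\ \hline
4 & $ab,\ ac$ & $bf$ & $9/19$ & $(2u,\ 0)$ & $(-1,\ 6)$ & $88/133$\\ \hline
5 & $abc,\ ad,\ be$ & $e$ & $84/169$ & $(u,\ 2)$ & $(0,\ 3)$ & $932/1183$\\ \hline
6 & $ab,\ bc,\ cd$ & $d$ & $21/40$ & $(u,\ 2)$ & $(0,\ 4)$ & $31/35$\\ \hline
\end{tabular}
\caption{A non-nested algorithm for $p=1/4$. Each answer is listed as
(gain, next state), where $u=16/21$.}\label{ALG}
\end{table}

Define the \emph{gain} of a step to be the number of items it classifies as
defective, plus $u=16/21$ times the number it classifies as good, minus $1$.
Since $p+qu=23/28=r(1/4)$, the expected total gain is $r(1/4)\,n-\E[T]$, where
$T$ is the number of tests.

The probabilities in the table are ratios of sums of $3^{-|S|}$ over the sets
$S$ of listed items that hit the listed tests. For states $1$ to $6$, these sums
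are
$$\frac{37}{27},\quad\frac79,\quad\frac{85}{81},\quad\frac{19}{27},\quad
\frac{169}{243},\quad\frac{40}{81}.$$
Substitution shows that the expected gain of a step plus the expected change in
$v$ is $0$ in states $1$ to $6$. In state $0$ it is
$$\frac{27}{64}\cdot\frac97+\frac{37}{64}\Bigl(\frac{18}{259}-1\Bigr)
=\frac1{224}.$$
So the expected total gain is $1/224$ times the expected number of steps made
from state $0$, up to $O(1)$. A step classifies at most three items, so there are
$\Omega(n)$ steps. From every state, state $0$ is reached within two steps with
probability bounded away from $0$. The expected total gain is therefore
$\Omega(n)$.\qed
\end{proof}

\appendix
\section{Preliminaries}
The proof of Lemma~\ref{Singles} uses two standard facts.

\begin{lemma}\label{Bonf}
If $t_1,\ldots,t_k\in[0,1]$, then $\sum_it_i-1\le\sum_{i<j}t_it_j$.
\end{lemma}
\begin{proof}
Take independent events with probabilities $t_i$. By Bonferroni's inequality,
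their union has probability at least $\sum_it_i-\sum_{i<j}t_it_j$. This
probability is at most~$1$.\qed
\end{proof}

\begin{lemma}\label{Four}
A family of sets of size at most two has at most four minimal hitting sets of
size two.
\end{lemma}
\begin{proof}
Fix a member of the family. A minimal hitting pair contains an item $b$ of that
member, and there are at most two choices for $b$. By minimality, some member
does not contain $b$. Fix one such member for each $b$. The other item of the
pair is in it, and again there are at most two choices.\qed
\end{proof}

\end{document}
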